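# Flatness in the Sample Weights Certifies Generalization: Local Bounds for Bilevel and Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware bilevel and minimax methods are justified by PAC–Bayes bounds whose complexity term grows with the number of parameters. We replace that term by an observed, local quantity, obtained by measuring sharpness in the *sample weights*. Assume $n$ i.i.d. examples and losses in $[0,1]$. Call one model a *rival* of another if some reweighting of Euclidean size $\sqrt{5L}$ brings it within $2L+6$ of the other in total loss. In any countable class, with probability $1-\delta$, every model with $\log(\#\text{rivals})+\log(100n^4/\delta)\le L\le n$ has generalization gap at most $\sqrt{L/2n}$, and its rivals include a population optimum. Models that are not rivals cost nothing, however many there are. For general parameter spaces we show that, under a similar observable condition, the least favorable reweighted Gibbs posterior at inverse temperature below $1/2$ can serve as a PAC–Bayes prior. Both results apply to the outer level of a bilevel problem with a fixed training set, and to the duality gap of nonconvex–nonconcave minimax problems. We also prove a converse for models without rivals, and show that random reweightings or deletions of the same size cannot replace the worst case. The bounds are a posteriori: they hold whenever the flatness condition is observed.

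## 1 Introduction

Sharpness-aware training rests on the belief that a local property of a solution can account for its generalization, even when the model class is large enough to overfit (Foret et al., 2021). Anonymous (2027) carry this program to bilevel optimization (SABO) and minimax optimization (SAMO). Their generalization bounds, Theorems D.1 and D.2, still contain a global term. It is at least of order $\sqrt{\text{dimension}/n}$ once the parameter norms exceed the perturbation radii. Their hypercleaning study also finds parameter curvature to be an unreliable guide, as reparameterization arguments predict (Dinh et al., 2017). That task, however, offers another set of coordinates: its outer variable assigns a weight to each example. Sensitivity to these weights does not depend on how the model is parameterized.

We ask whether flatness in the sample weights can certify a solution *with no charge for the rest of the class*. Classical localized bounds work from the top down. They control the whole class, discard clearly bad models, and repeat. A large population of mediocre models can stop this process long before it reaches the solution. One would like to take a union bound over only the few models that compete with the solution on the observed sample. The obstacle is that the same sample selects those models. We prove that this local union bound is nevertheless valid when competition is defined by worst-case reweighting.

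**Contributions.** All results assume i.i.d. data and bounded losses. None assumes convexity, smoothness or algorithmic stability.

I. For countable classes, we prove that a model which is flat in the sample weights pays only for its observed rivals (Theorem 3.1). In particular, a winner that beats each competitor by the margin of a single paired test, at confidence $1-\delta/\mathrm{poly}(n)$, is a population optimum with probability $1-\delta$. There is no correction for the number of competitors.

II. For general parameter spaces and inverse temperatures below $1/2$, we prove a PAC–Bayes bound whose prior is fitted to the entire sample (Theorem 3.2). When the curvature of the free energy in the sample weights is below a constant on the perturbation ball, the complexity of a Gibbs draw is governed by the trace of that Hessian (Corollary 3.3). Both theorems apply to the outer level of bilevel problems (Corollary 3.4) and to minimax problems (Corollary 4.1).

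III. We prove that a model has no other rivals whenever a $(1-\varepsilon)$ fraction of the data identifies it with a logarithmic margin and polynomially small failure probability (Theorem 5.1). We separate our bound from Occam bounds with a fixed prior (Proposition 5.2), and show that the worst case over the ball is needed (Proposition 5.3).

The flatness conditions depend only on the sample, but checking them can be as hard as global optimization. We do not claim that SABO, SAMO or any other optimizer reaches a certified point. Related work is discussed in Appendix A.2.

## 2 Sharpness in the Sample Weights

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. from a distribution $\mathcal D$ on $\mathcal Z$, with $n\ge2$, and let $\mathcal U$ be a space of models. To treat minimization and minimax problems together, we compare models in pairs.

**Assumption 2.1.** *The functions $c:\mathcal U\times\mathcal U\times\mathcal Z\to[-1,1]$ and $r:\mathcal U\times\mathcal U\to\mathbb R$ do not depend on $S$. Both change sign when their two model arguments are exchanged.*

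For weights $w\in\mathbb R^n$, the empirical and population *advantages of $v$ over $u$* are

$$A_w(u,v)=\sum_{i=1}^n w_i\,c(u,v;Z_i)+r(u,v),\qquad A_{\mathcal D}(u,v)=n\,\mathbb E\,c(u,v;Z)+r(u,v).$$

The corresponding optimality gaps are $\mathrm{Gap}_w(u)=\frac1n\sup_vA_w(u,v)$ and $\mathrm{Gap}_{\mathcal D}(u)=\frac1n\sup_vA_{\mathcal D}(u,v)$. A *population best response* to $u$ is a maximizer of $A_{\mathcal D}(u,\cdot)$.

The basic example is regularized minimization of a loss $f$ with values in $[0,1]$:

$$G_w(u)=\sum_{i=1}^n w_if(u;Z_i)+\Omega(u),\qquad A_w(u,v)=G_w(u)-G_w(v).\tag{1}$$

Here the best responses are the population minimizers. If we view (1) as the inner problem of hypercleaning, then $w$ is the outer variable and $\mathrm{Gap}_w$ is the value-function penalty.

We also fix an *evaluation loss* $\ell:\mathcal U\times\mathcal Z\to[0,1]$, which need not be related to $c$. Write $R(u)=\mathbb E\,\ell(u;Z)$ and $\widehat R(u)=\frac1n\sum_i\ell(u;Z_i)$.

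### 2.1 The perturbation ball and rivals

Fix $\delta\in(0,1)$ and put $\Lambda=\log(100n^4/\delta)$. A *level* is an integer $L$ with $\Lambda\le L\le n$. The perturbation ball is

$$B_L=\{w\in[0,2]^n:\ \|w-\mathbf 1\|_2^2\le5L\}.$$

At the lowest level its radius is $O(\sqrt{\log(n/\delta)})$, whereas a bootstrap resample moves the weights by about $\sqrt n$.

**Definition 2.2.** *The set of rivals of $u$ at level $L$ is*

$$\mathcal R_L(u)=\Big\{v\in\mathcal U:\ \max_{w\in B_L}A_w(u,v)\ge-(2L+6)\Big\}.$$

Every model is its own rival. By Cauchy–Schwarz,

$$\max_{w\in B_L}A_w(u,v)\le A_{\mathbf 1}(u,v)+\Big(5L\sum_ic(u,v;Z_i)^2\Big)^{1/2}.\tag{2}$$

Thus $v$ is not a rival once $u$ beats it by the margin of one empirical Bernstein test.

### 2.2 Reweighted posteriors

For continuous models we replace counting by integration. Fix a probability measure $P$ on $\mathcal U$ and $\beta\in(0,1/2)$, both independent of $S$. Assume $\int e^{\beta r(u,v)}P(dv)<\infty$ for every $u$. Define

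$$K_w(u)=\log\int e^{\beta A_w(u,v)}P(dv),\qquad \pi_w(du)=e^{-K_w(u)}P(du),\tag{3}$$

and define $K_{\mathcal D}$ and $\pi_{\mathcal D}$ from $A_{\mathcal D}$ in the same way. In example (1), $\pi_w\propto e^{-\beta G_w}P$ is the Gibbs posterior. In general $\pi_w$ has mass at most one (Lemma B.4).

Consider any learner that draws $\hat u$ from a data-dependent distribution $Q_S\ll P$. Its *sharpness-aware complexity* is

$$\kappa_L=\max_{w\in B_L}\ \log\frac{dQ_S}{d\pi_w}(\hat u).\tag{4}$$

The usual pointwise PAC–Bayes complexity has $P$ in the denominator. In (4) the denominator has already been fitted to all the data.

## 3 Theoretical Guarantees

Below, $\mathrm{kl}$ is the relative entropy between Bernoulli distributions.

**Theorem 3.1 (local union bound).** *Suppose Assumption 2.1 holds and $\mathcal U$ is countable. With probability at least $1-\delta$, the following hold simultaneously for every $u\in\mathcal U$ and every level $L$ such that*

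$$\log|\mathcal R_L(u)|+\Lambda\le L.\tag{5}$$

I. *Fewer than $8|\mathcal R_L(u)|$ models $v$ satisfy $A_{\mathcal D}(u,v)\ge0$.*

II. *The set $\mathcal R_L(u)$ contains a population best response to $u$, and*

$$\mathrm{Gap}_{\mathcal D}(u)\le\max_{w\in B_L}\mathrm{Gap}_w(u)+\frac{2L}{n}.\tag{6}$$

*In particular, if $\mathcal R_L(u)=\{u\}$, then $\mathrm{Gap}_{\mathcal D}(u)=0$.*

III. *We have $\mathrm{kl}(\widehat R(u)\,\|\,R(u))\le L/n$, and hence $|R(u)-\widehat R(u)|\le\sqrt{L/2n}$.*

The proof is in Appendix C.1. Inequality (6) has the form that sharpness-aware training aims for: a population quantity is bounded by its worst-case perturbed empirical counterpart. Condition (5) is needed at only one level, which may be chosen after seeing the data.

The bound also gives fast rates. Suppose the empirical minimizer $u$ satisfies $\sum_ic(u,v;Z_i)^2\le b\,|A_{\mathbf 1}(u,v)|$ for each of its rivals $v$. Then (2) and (6) give $\mathrm{Gap}_{\mathcal D}(u)\le(5b/4+2)L/n$.

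**Theorem 3.2 (the reweighted posterior as a prior).** *Suppose Assumption 2.1 holds, and let $P$, $\beta<1/2$ and $\hat u\sim Q_S$ be as in Section 2.2. With probability at least $1-\delta$ over $(S,\hat u)$, every level $L$ such that*

$$\kappa_L+\Lambda\le(1-2\beta)L\tag{7}$$

*satisfies*

$$K_{\mathcal D}(\hat u)\le\max_{w\in B_L}K_w(\hat u)+2\beta L+4
\qquad\text{and}\qquad
\mathrm{kl}(\widehat R(\hat u)\,\|\,R(\hat u))\le\frac Ln .\tag{8}$$

The proof is in Appendix C.2. The first inequality is equivalent to $\log\frac{dQ_S}{d\pi_{\mathcal D}}(\hat u)\le\kappa_L+2\beta L+4$. So the observable number $\kappa_L$ controls the complexity relative to the unknown population posterior, at the same temperature. We call a model *certified at level $L$* if it satisfies (5) or (7), as appropriate.

The two theorems share one argument. Suppose a model is flat on the sample but far from optimal in the population. Append fresh examples one at a time, and track the fraction of $n$-subsets on which the model is flat. This fraction starts at one and must eventually fall below about $e^{-L}$. When it first does so, the model is still among the best on the enlarged sample. Few models can be among the best on any one sample, so the total probability of all such misleading models is small.

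For a Gibbs draw in example (1), condition (7) follows from a bound on curvature. Let $\psi(w)=\log\int e^{-\beta G_w}dP$ be the free energy and let $\mathbf f(u)=(f(u;Z_i))_{i\le n}$. Then

$$H(w):=\nabla^2\psi(w)=\beta^2\,\mathrm{Cov}_{u\sim\pi_w}\big(\mathbf f(u)\big).$$

**Corollary 3.3.** *In example (1), under the conditions of Section 2.2, let $\beta\le1/8$ and $\hat u\sim\pi_{\mathbf 1}$. Put $\tau=\beta\|\mathbf f(\hat u)-\mathbb E_{\pi_{\mathbf 1}}\mathbf f\|_2$, so that $\mathbb E[\tau^2\mid S]=\operatorname{tr}H(\mathbf 1)$. With probability at least $1-\delta$, every level $L$ with*

$$L\ge\max\{80\tau^2,\,4\Lambda\}\qquad\text{and}\qquad\max_{w\in B_L}\|H(w)\|_{\mathrm{op}}\le\tfrac1{10}$$

*satisfies $|R(\hat u)-\widehat R(\hat u)|\le\sqrt{L/2n}$.*

The proof is in Appendix C.3. The top eigenvalue of the Hessian determines whether the bound applies, and the trace determines its size.

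We now specialize to bilevel optimization. Let $u=(x,y)$, let $S$ be the validation sample, and let $f\in[0,1]$ be the outer loss. The inner objective $g$ is built from a fixed training set, which may be corrupted arbitrarily. Assume $\inf_{y}g(x,y)>-\infty$ for each $x$. For $\gamma\ge0$, take (1) with

$$\Omega(x,y)=n\gamma\Big(g(x,y)-\inf_{y'}g(x,y')\Big).$$

Then $G_{\mathbf 1}/n$ is the value-function Lagrangian.

**Corollary 3.4.** *In this setting, under either theorem, with probability at least $1-\delta$, a pair certified at level $L$ has expected outer loss at most its validation loss plus $\sqrt{L/2n}$. In the countable case its rivals include a minimizer of $\mathbb E f(u;Z)+\Omega(u)/n$.*

This is Theorems 3.1 and 3.2 with $\ell=f$. The dimensions of $x$ and $y$, their norms and the penalty $\gamma$ enter only through the observed level. The corollary concerns overfitting to the validation set. It makes no claim about a population version of the inner problem.

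## 4 Sharpness-Aware Minimax Learning

Consider $\min_x\max_y\mathbb E f(x,y;Z)$ with $f\in[0,1]$. For $u=(x,y)$ and $v=(x',y')$, set

$$c(u,v;z)=f(x,y';z)-f(x',y;z),\qquad r=0.$$

Assumption 2.1 holds, and $\mathrm{Gap}_{\mathcal D}$ is the strong duality gap

$$\mathrm{Gap}_{\mathcal D}(x,y)=\sup_{y'}\mathbb Ef(x,y';Z)-\inf_{x'}\mathbb Ef(x',y;Z).$$

The deviations in this gap are chosen after the learned pair is known, using the population distribution.

**Corollary 4.1.** *Each of the following holds with probability at least $1-\delta$, with no convexity or concavity assumption.*

I. *If the strategy spaces are countable, every pair satisfying (5) obeys (6). A pair with no rival other than itself at some level is an exact saddle point of the population game.*

II. *In the setting of Theorem 3.2, suppose population best responses exist and can be chosen measurably. Then a pair $\hat u$ satisfying (7) obeys $\mathrm{Gap}_{\mathcal D}(\hat u)\le\mathrm{Gap}_{\mathbf 1}(\hat u)+\sqrt{2L/n}$.*

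The proof is in Appendix C.4.

## 5 Tightness and Synthetic Instances

The proofs for this section are in Appendix D. The first result is a converse: reliable identification forces flatness.

**Theorem 5.1.** *Suppose Assumption 2.1 holds and $\mathcal U$ is countable. Fix $u^*\in\mathcal U$, $L\ge1$ and $\varepsilon\in(0,1/2]$. Independently for each $i$, and independently of $S$, let $\tilde w_i$ equal $1/(1-\varepsilon)$ with probability $1-\varepsilon$ and $0$ otherwise. Then*

$$\mathbb P\big(\mathcal R_L(u^*)\ne\{u^*\}\big)\le2e^{20L/\varepsilon}\;\mathbb P\big(\exists v\ne u^*:\ A_{\tilde w}(u^*,v)\ge-9L/\varepsilon\big).$$

Take $L=\lceil\Lambda\rceil$, assumed to be at most $n$. Suppose a random $(1-\varepsilon)$ fraction of the data selects $u^*$ with margin $9L/\varepsilon$, except with probability $(\delta/n)^{C/\varepsilon}$ for a suitable absolute constant $C$. Then the full sample certifies the optimality of $u^*$ with probability $1-\delta$. In this sense, verifying the solution needs little more data than finding it reliably.

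The next instance hides one good classifier among exponentially many useless ones.

**Proposition 5.2.** *Let $n\ge1024\Lambda$ and $M=\lfloor e^{n\,\mathrm{kl}(1/4\|1/2)}\rfloor$. Consider (1) with $\Omega=0$ and $M$ models whose losses are independent Bernoulli variables. One model $u^*$ has risk $\frac14-8\sqrt{\Lambda/n}$, and the others have risk $\frac12$. With probability at least $1-\delta$, we have $\mathcal R_L(u^*)=\{u^*\}$ for $L=\lceil\Lambda\rceil$.*

Theorem 3.1 then certifies that $u^*$ is optimal and determines its risk to within $O(\sqrt{\log(n/\delta)/n})$. In contrast, any fixed prior gives some possible $u^*$ mass at most $1/M$. For fixed $\delta$, the resulting Occam bound on its risk is $\frac12-o(1)$, which is no better than guessing. Moreover, for every fixed $\eta>0$, Cramér's theorem shows that with high probability exponentially many useless models have training error below $\frac14+\eta$. Localizing to any such level set therefore leaves a logarithmic cardinality of order $n$.

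In the PAC–Bayes analysis of parameter sharpness, the worst case enters only as an upper bound on a Gaussian average. In the sample weights it is essential.

**Proposition 5.3.** *There is an absolute constant $C$ with the following property. Let $L\ge1$ and $n\ge CL^2$. Let $h$ be any random vector, independent of the data, with $\|h\|_2^2\le5L$. There is a problem of the form (1), with finitely many models and the 0–1 loss $\ell=f$, whose empirical minimizer $\hat u$ satisfies both of the following with probability at least $3/4$.*

I. *It beats every other model by more than $2L+6$ under $w=\mathbf 1+h$, and under every integer vector $w\in B_L$.*

II. *Its generalization gap is $R(\hat u)-\widehat R(\hat u)\ge1/(1600L)$.*

For $L$ of order $\log n$, this minimizer survives a random reweighting and every deletion of up to $5L$ examples. Yet its gap is at least of order $1/\log n$. Surviving the whole ball would certify a gap of order $\sqrt{\log n/n}$.

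# Appendix

## A Notation and Related Work

### A.1 Notation

All maps are assumed measurable. Extend $S$ to an i.i.d. sequence and write $V_N=(Z_1,\dots,Z_N)$, so that $V_n=S$. For $V=(z_1,\dots,z_N)$ with $N\ge n$, let

$$\mu_V=\frac nN\sum_{i=1}^N\delta_{z_i}.$$

For an $n$-subset $I\subset[N]$, the corresponding subsample is $V_I$. For a finite measure $\mu$ on $\mathcal Z$, set $A_\mu(u,v)=\int c(u,v;z)\,\mu(dz)+r(u,v)$, and define $K_\mu$ as in (3). We abbreviate $A_{\mu_V}$ and $K_{\mu_V}$ to $A_V$ and $K_V$. A set of samples is *symmetric* if it is invariant under permutations.

We use three standard inequalities.

- Hoeffding (1963): for fixed $u$, $\mathbb P\big(\mathrm{kl}(\widehat R(u)\|R(u))>L/n\big)\le2e^{-L}$.
- Pinsker: $\mathrm{kl}(p\|q)\ge2(p-q)^2$.
- Maclaurin: for nonnegative $x_1,\dots,x_N$, the average of $\prod_{i\in I}x_i$ over all $n$-subsets $I$ is at most $(\frac1N\sum_ix_i)^n$.

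### A.2 Related Work

**Sharpness and nested learning.** The bounds of Foret et al. (2021) and Anonymous (2027) perturb parameters and use Gaussian priors. Andriushchenko and Flammarion (2022) point out that this argument does not favor worst-case over average-case sharpness. Peng et al. (2026) use parameter flatness in information-theoretic bounds for SGD, and Raginsky and Recht (2026) relate generalization to deterministic sensitivity analysis. For nested problems, Bao et al. (2021), Zhang et al. (2021) and Ozdaglar et al. (2022) give guarantees through stability, under regularity assumptions on the objective or the algorithm. Luo and Barber (2024) prove limits for black-box evaluation of algorithms. Our certificates concern a fitted model and use the additive form of the objective.

**Localization.** Empirical local Rademacher bounds require control at all scales above the critical one (Bartlett et al., 2005; Koltchinskii, 2006). Shell bounds account for every shell of the class (Langford and McAllester, 2004). Locally simultaneous inference uses a simultaneous bound to find the plausible candidates (Zrnic and Fithian, 2024). Theorem 3.1 needs a count at only one level. The rival set is a variance-normalized form of the Rashomon set (Semenova et al., 2022).

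The population Gibbs prior is due to Catoni (2007), whose empirical localization uses a Gibbs measure at a higher temperature. Dziugaite and Roy (2018) allow data-dependent priors that are differentially private. Theorem 3.2 keeps the temperature fixed and requires no privacy. Its pointwise form follows Blanchard and Fleuret (2007). The trace in Corollary 3.3 is, up to scaling, the functional variance of Watanabe (2010), whose results are asymptotic.

**Rank verification.** The closest precedent for a guarantee without a multiplicity correction is rank verification. It is known for certain location families (Gutmann and Maymin, 1987), certain exponential families (Hung and Fithian, 2019) and correlated Gaussians (Sood, 2025). Theorem 3.1 is distribution-free and finite-sample, and it allows rivals and games. Its price is larger constants and a $\log n$ term.

**Techniques.** The ball $B_L$ comes from empirical likelihood (Owen, 2001; Duchi et al., 2021), and Lemma B.1 is a betting inequality in the style of Waudby-Smith and Ramdas (2024). Enlarging the sample is familiar from Steinke and Zakynthinou (2020). The idea that small sets expand in a Euclidean sense comes from Talagrand (1995). To our knowledge, the first-passage argument of Lemma B.3 and its use to localize a union bound are new.

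## B Auxiliary Lemmas

**Lemma B.1 (one comparison).** *Let $L\ge1$, $N\ge n$ and $a_1,\dots,a_N\in[-1,1]$. Put $\bar a=\frac nN\sum_ia_i$, and let $I$ be a uniform $n$-subset of $[N]$. Then*

$$\mathbb P\Big(\max_{w\in B_L}\sum_{i\in I}w_ia_i\le\bar a-2L\Big)<ne^{-L}.$$

*The same bound holds for $n$ i.i.d. variables $a_i\in[-1,1]$, with $I=[n]$ and $\bar a=n\,\mathbb Ea_1$.*

*Proof.* For $0<\lambda\le1/2$, let $X_\lambda=e^{\lambda\bar a}\prod_{i\in I}(1-\lambda a_i)$. By Maclaurin's inequality, or by independence in the second case,

$$\mathbb EX_\lambda\le e^{\lambda\bar a}(1-\lambda\bar a/n)^n\le1.$$

Put $\sigma^2=\sum_{i\in I}a_i^2$, $\rho=\sqrt{5L}$ and $T=\bar a-\sum_{i\in I}a_i$. Since $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, we have $\log X_\lambda\ge\lambda T-\lambda^2\sigma^2$.

Suppose the event in the statement occurs. If $\sigma\le\rho$, the weights $w_i=1+a_i$ lie in $B_L$. Hence $T\ge2L+\sigma^2$, and so $\log X_{1/2}\ge L$.

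If $\sigma>\rho$, the weights $w_i=1+\rho a_i/\sigma$ lie in $B_L$, and hence $T\ge\rho\sigma$. Choose $\lambda=2^{-j}$, with $j\ge1$, so that $\lambda\sigma\in(\rho/3,2\rho/3]$. Then

$$\log X_\lambda\ge\lambda\sigma(\rho-\lambda\sigma)\ge2\rho^2/9\ge L.$$

Since $\sigma\le\sqrt n$, in both cases we used a value $\lambda=2^{-j}$ with $2\le2^j<2\sqrt n$. There are fewer than $n$ such values. Apply Markov's inequality to each. ∎

**Lemma B.2.** *Let $a:\mathcal Z\to[-1,1]$.*

I. *For every $V$ of length at least $n$ and every $z$, we have $|\int a\,d(\mu_{(V,z)}-\mu_V)|\le2$.*

II. *We have $\mathbb P\big(\int a\,d(\mu_{V_{n^2}}-n\mathcal D)<-4\mid S\big)\le1/4$.*

*Proof.* If $(V,z)$ has length $N$, the first integral is $n/N$ times the difference between $a(z)$ and the mean of $a$ on $V$.

The second integral equals $\frac1n\sum_{i\le n^2}(a(Z_i)-\mathbb Ea)$. The first $n$ terms contribute at least $-2$. The remaining terms are independent of $S$, and their contribution has mean zero and variance at most one. Apply Chebyshev's inequality. ∎

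**Lemma B.3 (first passage).** *Let $F\subset\mathcal Z^n$ be symmetric. For $V\in\mathcal Z^N$, let $\varphi(V)$ be the fraction of $n$-subsets $I$ with $V_I\in F$. Let $0<\eta\le1$. Suppose that symmetric sets $\mathcal C_N\subset\mathcal Z^N$, for $n<N\le n^2$, satisfy:*

(a) *if $V\in\mathcal Z^{N-1}$ and $(V,z)\notin\mathcal C_N$ for some $z$, then $\varphi(V)<\eta$;*

(b) $\mathbb P(V_{n^2}\in\mathcal C_{n^2}\mid S)\le1/2$.

*Then*

$$\mathbb P(S\in F)\le2\eta\sum_{N=n+1}^{n^2}\mathbb P(V_N\in\mathcal C_N).$$

*Proof.* By (b), the event $\{S\in F,\ V_{n^2}\notin\mathcal C_{n^2}\}$ has probability at least $\mathbb P(S\in F)/2$. On this event $\varphi(V_n)=1\ge\eta$, while (a) gives $\varphi(V_{n^2-1})<\eta$. Let $N>n$ be the first index with $\varphi(V_N)<\eta$. Since $\varphi(V_{N-1})\ge\eta$, condition (a) forces $V_N\in\mathcal C_N$. Therefore

$$\tfrac12\mathbb P(S\in F)\le\sum_{N=n+1}^{n^2}\mathbb P\big(S\in F,\ \varphi(V_N)<\eta,\ V_N\in\mathcal C_N\big).$$

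The last two conditions are invariant under permutations of $V_N$. By exchangeability, we may replace the indicator of $S\in F$ by its average over all $n$-subsets, which is $\varphi(V_N)$. The $N$-th term thus equals

$$\mathbb E\big[\varphi(V_N)\,\mathbf 1\{\varphi(V_N)<\eta,\ V_N\in\mathcal C_N\}\big]\le\eta\,\mathbb P(V_N\in\mathcal C_N).\qquad∎$$

**Lemma B.4 (few models can be among the best).** *Let $\mu$ be a finite measure on $\mathcal Z$.*

I. *For $k\ge1$, at most $2k$ models $u$ satisfy $|\{v:A_\mu(u,v)\ge0\}|\le k$.*

II. *In the setting of Section 2.2, $\int e^{-K_\mu}dP\le1$.*

*Proof.* Take any $q$ models as in part I. By antisymmetry, at least $q^2/2$ ordered pairs among them satisfy $A_\mu(u,v)\ge0$. By hypothesis, at most $qk$ do. Hence $q\le2k$.

For part II, put $p=e^{-K_\mu}$, $E=\{p\le t\}$ and $m=\int_Ep\,dP<\infty$. By definition, $p(u)=p(u)^2\int e^{\beta A_\mu(u,v)}P(dv)$. Restricting to $E\times E$ and symmetrizing gives

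$$m\ge\iint_{E\times E}\tfrac12\Big(p(u)^2e^{\beta A_\mu(u,v)}+p(v)^2e^{-\beta A_\mu(u,v)}\Big)P(du)P(dv)\ge m^2,$$

where the last step is the arithmetic–geometric mean inequality. So $m\le1$. Let $t\to\infty$. ∎

## C Proofs Omitted from Sections 3 and 4

### C.1 Proof of Theorem 3.1

Write $N_{\mathcal D}(u)=|\{v:A_{\mathcal D}(u,v)\ge0\}|$.

**Step 1: one model.** Fix a level $L$, an integer $m\ge1$, and a model $u$ with $N_{\mathcal D}(u)\ge4m$. We apply Lemma B.3 with $\eta=2ne^{-L}\le1$ and

$$F=\{S:|\mathcal R_L(u)|\le m\},\qquad\mathcal C_N(u)=\big\{V\in\mathcal Z^N:\ |\{v:A_V(u,v)\ge-4\}|<2m\big\}.$$

To check (a), suppose $(V,z)\notin\mathcal C_N(u)$. By Lemma B.2-I, there are $2m$ models $v$ with $A_V(u,v)\ge-6$. Fix these models. If $V_I\in F$, at least $m$ of them are not rivals of $u$ on the sample $V_I$. For each such $v$, writing $a_i=c(u,v;z_i)$,

$$\max_{w\in B_L}\sum_{i\in I}w_ia_i+r(u,v)<-(2L+6)\le A_V(u,v)-2L.$$

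The term $r(u,v)$ cancels, so this implies the event of Lemma B.1. For uniform $I$, the expected number of the $2m$ models for which that event occurs is less than $2m\,ne^{-L}$. Markov's inequality gives $\varphi(V)<2ne^{-L}$.

To check (b), fix $4m$ models $v$ with $A_{\mathcal D}(u,v)\ge0$. By Lemma B.2-II, given $S$, the expected number of them with $A_{V_{n^2}}(u,v)<-4$ is at most $m$. The event $V_{n^2}\in\mathcal C_{n^2}(u)$ requires this number to exceed $2m$. It therefore has conditional probability at most $1/2$.

Lemma B.3 now gives

$$\mathbb P\big(|\mathcal R_L(u)|\le m\big)\le4ne^{-L}\sum_{N=n+1}^{n^2}\mathbb P\big(V_N\in\mathcal C_N(u)\big).\tag{9}$$

**Step 2: all models.** By Lemma B.4-I, any given $V$ belongs to $\mathcal C_N(u)$ for at most $4m$ models $u$. Summing (9) over $u$ yields

$$\mathbb P\big(\exists u:\ |\mathcal R_L(u)|\le m,\ N_{\mathcal D}(u)\ge4m\big)\le16n^3me^{-L}.\tag{10}$$

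Take a union bound over all levels $L$ and all powers of two $m<2e^{L-\Lambda}$. For each $L$, these values of $m$ sum to less than $4e^{L-\Lambda}$. The total probability is therefore at most $64n^4e^{-\Lambda}$.

Outside this event, let $(u,L)$ satisfy (5). Choose a power of two $m$ with $|\mathcal R_L(u)|\le m<2|\mathcal R_L(u)|$. Then $N_{\mathcal D}(u)<4m<8|\mathcal R_L(u)|$, which is part I.

**Step 3: an ordinary union bound.** By part I, every model certified at level $L$ lies in

$$\mathcal T_L=\{u:N_{\mathcal D}(u)\le8e^{L-\Lambda}\}.$$

This set does not depend on the sample. By Lemma B.4-I, it has at most $16e^{L-\Lambda}$ elements.

For $u\in\mathcal T_L$, the set $\{v:A_{\mathcal D}(u,v)\ge0\}$ is finite and contains $u$. So a population best response $v^*(u)$ exists, and we fix one. By the i.i.d. case of Lemma B.1 and Hoeffding's inequality, except with probability $(n+2)e^{-L}$,

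$$A_{\mathcal D}(u,v^*(u))\le\max_{w\in B_L}A_w(u,v^*(u))+2L,\qquad\mathrm{kl}(\widehat R(u)\|R(u))\le L/n.\tag{11}$$

A union bound over $u\in\mathcal T_L$ and over levels costs at most $16n(n+2)e^{-\Lambda}\le8n^4e^{-\Lambda}$.

The first inequality in (11) implies (6). Because its left side is nonnegative, it also implies $v^*(u)\in\mathcal R_L(u)$. If $u$ is its only rival, then $v^*(u)=u$ and the gap is zero. The second inequality and Pinsker's inequality give part III. The total failure probability is at most $72n^4e^{-\Lambda}\le\delta$. ∎

### C.2 Proof of Theorem 3.2

**Step 1: a linear lower bound.** Fix $u$ and a finite measure $\mu$. Let $\nu(dv)\propto e^{\beta A_\mu(u,v)}P(dv)$ be a probability measure, and put $a_\mu(z)=\int c(u,v;z)\,\nu(dv)\in[-1,1]$. For every finite measure $\mu'$, Jensen's inequality gives

$$K_{\mu'}(u)-K_\mu(u)=\log\int e^{\beta(A_{\mu'}-A_\mu)(u,v)}\nu(dv)\ge\beta\int a_\mu\,d(\mu'-\mu).\tag{12}$$

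**Step 2: one model.** Fix a level $L$. Write

$$\overline K(u)=\max_{w\in B_L}K_w(u),\qquad t_0(u)=K_{\mathcal D}(u)-\beta(2L+6).$$

For $t<t_0(u)$, we apply Lemma B.3 with $\eta=ne^{-L}$ and

$$F=\{S:\overline K(u)\le t\},\qquad\mathcal C_N=\{V:K_V(u)\le t+\beta(2L+2)\}.$$

To check (a), suppose $(V,z)\notin\mathcal C_N$. By (12) at $\mu=\mu_{(V,z)}$ and Lemma B.2-I, we have $K_V(u)>t+2\beta L$. Put $a_i=a_{\mu_V}(z_i)$, and let $\bar a$ be as in Lemma B.1. If $V_I\in F$, then (12) at $\mu=\mu_V$ gives

$$t\ge K_V(u)+\beta\Big(\max_{w\in B_L}\sum_{i\in I}w_ia_i-\bar a\Big).$$

The bracket is therefore less than $-2L$. Lemma B.1 gives $\varphi(V)<\eta$.

To check (b), apply (12) at $\mu=n\mathcal D$ together with Lemma B.2-II. With conditional probability at least $3/4$,

$$K_{V_{n^2}}(u)\ge K_{\mathcal D}(u)-4\beta>t+\beta(2L+2).$$

Lemma B.3 now gives, for every $t<t_0(u)$,

$$\mathbb P\big(\overline K(u)\le t\big)\le2ne^{-L}\sum_{N=n+1}^{n^2}\mathbb P\big(K_{V_N}(u)-\beta(2L+2)\le t\big).$$

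**Step 3: all models.** Multiply by $e^{-t}$ and integrate over $t<t_0(u)$. Extending the integral on the right to all real $t$ gives

$$\mathbb E\big(e^{-\overline K(u)}-e^{-t_0(u)}\big)_+\le2ne^{-L}e^{\beta(2L+2)}\sum_{N=n+1}^{n^2}\mathbb E\,e^{-K_{V_N}(u)}.$$

Integrate over $P(du)$, and use Lemma B.4-II and $2e^{2\beta}<6$. We obtain

$$\mathbb E\int\big(e^{-\overline K(u)}-e^{-t_0(u)}\big)_+P(du)\le6n^3e^{-(1-2\beta)L}.\tag{13}$$

**Step 4: the learner.** Let $q_S=dQ_S/dP$. Since $\kappa_L=\log q_S(\hat u)+\overline K(\hat u)$, condition (7) says that

$$q_S(\hat u)\le e^{(1-2\beta)L-\Lambda}\,e^{-\overline K(\hat u)}.\tag{14}$$

Let $E_L$ be the event that (7) holds but the first inequality in (8) fails. Since $6\beta+\log2<4$, on $E_L$ we have $e^{-t_0(\hat u)}\le\frac12e^{-\overline K(\hat u)}$. Equivalently, $e^{-\overline K(\hat u)}$ is at most twice the integrand in (13) at $\hat u$. The pair $(S,\hat u)$ has density $q_S$ with respect to $\mathcal D^n\otimes P$. Hence (13) and (14) give

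$$\mathbb P(E_L)\le12n^3e^{-\Lambda}.$$

If (7) holds and $E_L$ does not occur, then (14) gives $q_S(\hat u)\le e^{L-\Lambda+4}e^{-K_{\mathcal D}(\hat u)}$. The probability that this happens and the second inequality in (8) fails is at most

$$e^{L-\Lambda+4}\int\mathbb P\big(\mathrm{kl}(\widehat R(u)\|R(u))>L/n\big)\,\pi_{\mathcal D}(du)\le2e^{4-\Lambda}.$$

Here we used that $\pi_{\mathcal D}$ is independent of the sample and has mass at most one. Summing over at most $n$ levels, the total failure probability is at most $(12n^4+110n)e^{-\Lambda}\le\delta$. ∎

### C.3 Proof of Corollary 3.3

Put $h=w-\mathbf 1$. Since $\nabla\psi(\mathbf 1)=-\beta\,\mathbb E_{\pi_{\mathbf 1}}\mathbf f$,

$$\log\frac{d\pi_{\mathbf 1}}{d\pi_w}(\hat u)=\beta\big\langle h,\mathbf f(\hat u)-\mathbb E_{\pi_{\mathbf 1}}\mathbf f\big\rangle+\big[\psi(w)-\psi(\mathbf 1)-\langle\nabla\psi(\mathbf 1),h\rangle\big].$$

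For $w\in B_L$, the first term is at most $\sqrt{5L}\,\tau\le L/4$. The set $B_L$ is convex, so Taylor's theorem bounds the second term by $\frac12\cdot\frac1{10}\cdot5L=L/4$. Hence $\kappa_L+\Lambda\le3L/4\le(1-2\beta)L$. Apply Theorem 3.2 and Pinsker's inequality. ∎

### C.4 Proof of Corollary 4.1

Part I is Theorem 3.1-II. For part II, let $v^*(u)$ be a measurable population best response, and use the evaluation loss $\ell(u;z)=\frac12(1+c(u,v^*(u);z))$. Then

$$R(u)=\tfrac12\big(1+\mathrm{Gap}_{\mathcal D}(u)\big),\qquad\widehat R(u)\le\tfrac12\big(1+\mathrm{Gap}_{\mathbf 1}(u)\big).$$

The claim follows from (8) and Pinsker's inequality. ∎

## D Proofs Omitted from Section 5

### D.1 Proof of Theorem 5.1

Fix a sample on which $u^*$ has a rival $v\ne u^*$. It suffices to show that the event $E=\{A_{\tilde w}(u^*,v)\ge-9L/\varepsilon\}$ has probability at least $\frac12e^{-20L/\varepsilon}$ over $\tilde w$.

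Put $a_i=c(u^*,v;Z_i)$, $\sigma=\|a\|_2$ and $\rho=\sqrt{5L}$. By (2),

$$A_{\mathbf 1}(u^*,v)+\rho\sigma\ge-(2L+6)\ge-4L/\varepsilon.$$

If $\sigma=0$, then $E$ is certain. Otherwise let $\lambda=\min\{2\rho/\sigma,\varepsilon\}$. Let $\mathbb P'$ be the law under which example $i$ is retained independently with probability $(1-\varepsilon)(1+\lambda a_i)\in[0,1]$.

Under $\mathbb P'$, the variable $A_{\tilde w}(u^*,v)$ has mean $A_{\mathbf 1}(u^*,v)+\lambda\sigma^2$. Its variance is at most $\sigma^2/(4(1-\varepsilon)^2)\le\sigma^2$. For either value of $\lambda$ we have $\lambda\sigma^2-2\rho\sigma\ge-\rho^2/\varepsilon$. By Chebyshev's inequality, with $\mathbb P'$-probability at least $1-\rho^{-2}\ge4/5$,

$$A_{\tilde w}(u^*,v)\ge A_{\mathbf 1}(u^*,v)+\lambda\sigma^2-\rho\sigma\ge A_{\mathbf 1}(u^*,v)+\rho\sigma-5L/\varepsilon\ge-9L/\varepsilon.$$

The second moment of the likelihood ratio under the original law is

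$$\prod_i\Big(1+\frac{(1-\varepsilon)\lambda^2a_i^2}{\varepsilon}\Big)\le e^{\lambda^2\sigma^2/\varepsilon}\le e^{20L/\varepsilon}.$$

Cauchy–Schwarz gives $(4/5)^2\le\mathbb P(E\mid S)\,e^{20L/\varepsilon}$, as required. ∎

### D.2 Proof of Proposition 5.2

Let $\ell=f$ and $\eta=\sqrt{\Lambda/2n}$. The function $p\mapsto\mathrm{kl}(p\|\frac12)$ is decreasing at $\frac14$ and has second derivative at least $4$. Therefore

$$\mathrm{kl}(\tfrac14-\eta\,\|\,\tfrac12)\ge\mathrm{kl}(\tfrac14\,\|\,\tfrac12)+2\eta^2.$$

By the Chernoff bound and a union bound, every $v\ne u^*$ has $\widehat R(v)\ge\frac14-\eta$, except with probability $e^{-\Lambda}$. Also $\widehat R(u^*)\le R(u^*)+\eta$, except with probability $e^{-\Lambda}$.

Outside these events, $A_{\mathbf 1}(u^*,v)\le-(8-\sqrt2)\sqrt{n\Lambda}$ for all $v\ne u^*$. Since $7<\Lambda\le n$ and $L\le\Lambda+1$, we have $\sqrt{5Ln}+2L+6\le6\sqrt{n\Lambda}$. By (2), no such $v$ is a rival. ∎

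### D.3 Proof of Proposition 5.3

The construction uses exponential races, as in Li and Anantharam (2021). Put $\theta=1/(160L)$, $\rho=\sqrt{5L}$ and $M=10n^2$. An example consists of a uniform input in $[M]$ and an independent uniform binary label. Let $\mathcal U=\{0,1\}^M$ be the set of all classifiers, so every model has risk $\frac12$. Take $\Omega(u)=\theta^{-1}\log\xi_u$, where the $\xi_u$ are independent standard exponential variables. We fix their values at the end.

Condition on $h$ and on a sample with distinct inputs. The inputs are distinct with probability at least $0.95$. The variables $e^{\theta G_{\mathbf 1}(u)}$ are then independent exponentials, with rates proportional to the probability distribution

$$\pi(u)\propto\exp\Big(-\theta\sum_if(u;Z_i)\Big).$$

Hence $\hat u\sim\pi$. Under $\pi$, the $n$ training losses are independent Bernoulli variables with mean $1/(1+e^\theta)\le\frac12-\theta/5$. By Hoeffding's inequality, part II fails with probability at most $e^{-n\theta^2/50}$. This is at most $0.05$ when $C$ is large.

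For part I, put

$$X(u,v)=\langle h,\mathbf f(u)-\mathbf f(v)\rangle,\qquad b(u,v)=7L+6+X(u,v)_+.$$

An integer vector in $B_L$ changes at most $5L$ weights, each by one. So part I holds if some $u$ satisfies $G_{\mathbf 1}(v)-G_{\mathbf 1}(u)>b(u,v)$ for all $v\ne u$. These events are disjoint for different $u$. By the formula for an exponential race and Jensen's inequality, their union has probability

$$\sum_u\frac{\pi(u)}{\pi(u)+\sum_{v\ne u}\pi(v)e^{\theta b(u,v)}}\ \ge\ \Big(\mathbb E_{(u,v)\sim\pi\otimes\pi}\,e^{\theta b(u,v)}\Big)^{-1}.$$

Hoeffding's lemma gives $\mathbb Ee^{X/\rho}\le e^{1/4}$. Since $\theta\rho\le1$, Jensen's inequality gives

$$\mathbb Ee^{\theta X_+}\le\big(\mathbb Ee^{X_+/\rho}\big)^{\theta\rho}\le(1+e^{1/4})^{\theta\rho}\le e^{\theta\rho}.$$

Thus part I has probability at least $e^{-\theta(7L+6+\rho)}\ge e^{-1/10}>0.9$.

Both parts therefore hold with probability at least $0.8$ over the sample, $h$ and $(\xi_u)$. Some fixed choice of $(\xi_u)$ achieves probability at least $3/4$. ∎
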